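# Horizon-free Non-uniform Smoothness and the Exact Rate of Normalized Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the softmax parameterization, the Hessian of a value function is bounded by a multiple of the gradient norm. This non-uniform smoothness (NS) property underlies the linear convergence of normalized policy gradient. The known NS constant, learning rate and convergence exponent all deteriorate with the horizon and with distribution mismatch. We show that none of them needs to depend on the Markov decision process (MDP), apart from its numbers of states $S$ and actions $K$.

First, the optimal NS constant is $1$ in a natural seminorm and $(4\sqrt2/\pi+o(1))\sqrt S$ in the Euclidean norm. Second, for fixed $S$, $K$ and learning rate, the worst-case iteration complexity is $\Theta\big(\log\frac{1}{(1-\gamma)\mu_{\min}\epsilon}\big)$, with no dependence on action gaps or on the trajectory. Third, if the optimal policy is unique and the learning rate satisfies $\eta\le\sqrt{S(1-1/K)}$, then the error is $\Theta(e^{-\rho t})$ with $\rho=\eta/\sqrt{S(1-1/K)}$. No method with the same step length has a better exponent. The NS property also extends to log-linear policies with realizable action values.

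## 1. Introduction

Softmax policy gradient (PG) converges to an optimal policy in finite MDPs (Agarwal et al., 2021), but only at rate $\Theta(1/t)$ (Mei et al., 2020). Mei et al. (2021a) showed that normalizing the gradient gives linear convergence. Their geometry-aware normalized PG (GNPG) rests on the following property, which is the case $L_0=0$ of the $(L_0,L_1)$-smoothness of Zhang et al. (2020).

**Definition 1 (NS constant).** A twice differentiable function $f$ has NS constant $L$ if $\|\nabla^2f(\theta)\|_2\le L\,\|\nabla f(\theta)\|_2$ for all $\theta$.

Consider an MDP with $S$ states, discount factor $\gamma$ and initial distribution $\mu$. Write $d^\pi_\mu$ for the discounted state distribution, and let $C_\infty=\max_\pi\|d_\mu^\pi/\mu\|_\infty$. Lemma 6 and Theorem 3 of Mei et al. (2021a) give, respectively, the NS constant and the convergence exponent

$$
\Big[3+\frac{4(C_\infty-(1-\gamma))}{1-\gamma}\Big]\sqrt S
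\qquad\text{and}\qquad
\Theta\Big(\frac{(1-\gamma)^2\,c}{S\,C_\infty\,\|d_\mu^{\pi^*}/\mu\|_\infty}\Big).
\tag{1}
$$

Here $c$ is the smallest probability that any iterate gives to an optimal action.

Later work has used this NS constant in stochastic learning rates (Mei et al., 2021b). Other work avoids having to know it, through line search (Lu et al., 2024) or different adaptive steps (Liu et al., 2024), with rates that still depend on the instance.

We ask whether the geometry seen by GNPG depends on the MDP at all. That is, can both quantities in (1) be replaced by functions of the numbers of states and actions alone? We show that they can, and we determine the optimal NS constant and the exact exponent.

Section 2 gives a motivating example and Section 3 fixes notation. Section 4 presents the horizon-free properties, which Section 5 applies to GNPG. Section 6 treats log-linear policies and Section 7 concludes. The proofs are in the appendix.

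## 2. Motivation

Let $H=1/(1-\gamma)$. A trajectory can use the same logit about $H$ times, so one might expect an NS constant of order $H$. A small example suggests otherwise.

In one state, the agent either stays and receives reward $1$, or quits and receives nothing afterwards. Let $x$ be the difference of the two logits, so that it stays with probability $p=e^x/(1+e^x)$. The value is

$$
J(x)=\frac{p}{1-\gamma p}=H\cdot\operatorname{sigmoid}(x-\log H).
\tag{2}
$$

The horizon multiplies the landscape by $H$ and translates it by $\log H$. In particular $|J''|\le|J'|$ for every $\gamma$. Normalization removes the factor, and steps of constant length cross the translation in $O(\log H)$ iterations. Both observations turn out to extend to every finite MDP.

## 3. Settings and Algorithm

### 3.1 RL Settings and Notations

The MDP has $S$ states, $K\ge2$ actions, rewards in $[0,1]$ and discount factor $\gamma\in[0,1)$. We write $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ for the value, action value and advantage functions. The policy is $\pi_\theta(\cdot|s)=\operatorname{softmax}(\theta(s,\cdot))$ and the objective is $J(\theta)=V^{\pi_\theta}(\mu)$. Let $\mu_{\min}=\min_s\mu(s)$.

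We view discounting as termination with probability $1-\gamma$ after each step. Then $D^\pi(s)=H\,d^\pi_\mu(s)$ is the expected number of visits to $s$. It satisfies $D^\pi(s)\ge\mu(s)$ and $\sum_sD^\pi(s)=H$. The gradient $g=\nabla J(\theta)$ is

$$
g(s,a)=D^{\pi_\theta}(s)\,\pi_\theta(a|s)\,A^{\pi_\theta}(s,a).
$$

Each block $g_s=g(s,\cdot)$ sums to zero, and $\|g\|_2\le H^2$. We often use the performance difference lemma (Kakade and Langford, 2002), which holds for every $\mu$:

$$
V^{\pi'}(\mu)-V^\pi(\mu)=\sum_sD^{\pi'}(s)\sum_a\pi'(a|s)A^\pi(s,a).
\tag{3}
$$

For a direction $u$, let $\operatorname{sp}(u_s)=\max_au(s,a)-\min_au(s,a)$, and define

$$
\|u\|_{\rm sp}=\sum_s\operatorname{sp}(u_s),\qquad \|g\|_*=\max_s\tfrac12\|g_s\|_1.
$$

Then $|g_s^\top u_s|\le\|g\|_*\operatorname{sp}(u_s)$. Also $\operatorname{sp}(u_s)\le\sqrt2\|u_s\|_2$, so $\|u\|_{\rm sp}\le\sqrt{2S}\|u\|_2$.

### 3.2 Geometry-aware Normalized PG

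**Definition 2 (GNPG; Mei et al., 2021a).** Start from $\theta_0=0$ and set

$$
\theta_{t+1}=\theta_t+\eta\,g_t/\|g_t\|_2,\qquad g_t=\nabla J(\theta_t).
$$

If $g_t=0$, the iterate stays fixed. A subscript $t$ refers to the policy $\pi_{\theta_t}$. We measure the error by $\delta_t=\|V^*-V_t\|_\infty$.

## 4. Horizon-free Non-uniform Properties

Nothing in this section requires $\mu_{\min}>0$. The states with $D^{\pi_\theta}(s)=0$ are the same for all $\theta$. Their logits do not affect $J$, so we omit them.

### 4.1 Non-uniform Smoothness

The key fact is that the influences of two states on each other's visit counts add up to at most one.

**Lemma 1 (Mutual influence).** Fix $\theta$. There are numbers $\lambda(s,s')\in[0,1]$ such that

$$
\big|\partial_u\log D^{\pi_\theta}(s)\big|\le\lambda(s,s')\operatorname{sp}(u_{s'})
$$

for every direction $u$ supported on state $s'$, and

$$
\lambda(s,s')+\lambda(s',s)\le1\qquad\text{for all }s\ne s'.
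$$

In particular, $D^{\pi_{\theta+u}}(s)\ge e^{-\|u\|_{\rm sp}}D^{\pi_\theta}(s)$ for every $u$.

Relative perturbation bounds that do not involve mixing times are classical for Markov chains (O'Cinneide, 1993). Solan (2003) used such bounds to obtain continuity of values uniformly in the discount factor. The last assertion of Lemma 1 is of that kind. The pairwise inequality is what gives sharp constants.

**Theorem 1 (NS).** For every MDP, $\gamma$, $\mu$ and $\theta$:

**(a)** $|u^\top\nabla^2J(\theta)\,v|\le\|\nabla J(\theta)\|_*\,\|u\|_{\rm sp}\|v\|_{\rm sp}$ for all $u$ and $v$.

**(b)** $\|\nabla^2J(\theta)\|_2\le(c_\star\sqrt S+1)\,\|\nabla J(\theta)\|_2$, where $c_\star=4\sqrt2/\pi\approx1.80$.

Both bounds are sharp for every fixed $\gamma\in(0,1)$ and $K\ge2$. The constant $1$ in (a) cannot be lowered, and the smallest NS constant valid for all $S$-state MDPs is $(c_\star+o(1))\sqrt S$ as $S\to\infty$.

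**Remark 1.** Part (b) removes a factor of order $C_\infty/(1-\gamma)$ from (1). Part (a) removes the dimension as well. Non-Euclidean NS conditions were studied by Vaswani et al. (2026), who verify them for softmax bandits.

**Corollary 1.** Inequalities (a) and (b) hold for the long-run average reward of every finite MDP, including multichain MDPs.

By comparison, the smoothness bounds of Kumar et al. (2024) for the average reward, under the direct parameterization, depend on mixing properties.

### 4.2 A Uniform Łojasiewicz Inequality

No Łojasiewicz inequality with a uniform constant holds relative to the optimal value (Mei et al., 2020). One does hold relative to the finite set

$$
\mathcal V=\{V^\sigma(\mu):\sigma\text{ is a deterministic policy}\}.
$$

**Lemma 2 (Łojasiewicz).** Let $\ell=S^{3/2}K$. For every MDP, $\gamma$, $\mu$ and $\theta$,

$$
\operatorname{dist}(J(\theta),\mathcal V)\le\ell\,\|\nabla J(\theta)\|_2.
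$$

Comparing the gradient with the distance to a critical value follows Kurdyka (1998). Here the constant is explicit and independent of the MDP.

## 5. Normalized Policy Gradient

Throughout this section $\mu_{\min}>0$.

### 5.1 A Linear Rate Common to All MDPs

Liu et al. (2024) observed that a softmax PG step of any length improves the value of every state. Lemma 1 turns this into a horizon-free amount of progress.

**Lemma 3 (Progress).** For any $\eta>0$, let $\kappa=\eta\,e^{-(2+\sqrt{2S})\eta}$. Then $V_{t+1}(s)\ge V_t(s)$ for all $s$, and $J_{t+1}-J_t\ge\kappa\|g_t\|_2$.

By Lemmas 2 and 3, GNPG spends a bounded number of iterations at each dyadic scale of the gradient norm. The next lemma bounds the number of scales. It takes the place of the trajectory-dependent constant $c$ in (1).

**Lemma 4 (Non-vanishing gradient).** For $\epsilon\in(0,1]$, let

$$
B=\frac{2H}{\mu_{\min}\epsilon},\qquad N=K^S,\qquad \Lambda=(3+\sqrt{2S})\eta+2\log\ell+5\log B.
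$$

If $\delta_t>\epsilon$, then $\|g_t\|_2\ge H^2\exp(-4K^{N+1}\Lambda)$.

Combining the three lemmas gives the following result.

**Theorem 2.** For all $S$, $K$ and $\eta>0$ there is a constant $C=C(S,K,\eta)$ with the following property. For every MDP of this size and every $\epsilon\in(0,1]$, GNPG satisfies

$$
\delta_t\le\epsilon\qquad\text{for all }\ t\ge C\log\frac{2}{(1-\gamma)\,\mu_{\min}\,\epsilon}.
$$

For $\eta=S^{-1/2}$, one can take $C=K^{K^S+O(S)}$.

The logarithm cannot be improved in any of its three arguments.

**Proposition 1.** Let $S\ge2$, $\gamma\in[0,1)$, $0<\mu_{\min}\le1/S$ and $0<\epsilon\le1/4$. There are an MDP and an initial distribution with these parameters for which $\delta_t\le\epsilon$ implies

$$
t\ge\frac1{\sqrt2\,\eta}\log\max\Big\{\frac{H}{2\epsilon},\ \frac{2}{SK\mu_{\min}}\Big\}.
$$

**Remark 2.** Theorem 2 allows ties and arbitrarily small action gaps. The standard linear guarantees for natural PG have exponents of order $1-\gamma$ or smaller when the steps grow (Xiao, 2022). With constant steps they depend on the action gap (Khodadadian et al., 2021). Policy iteration has a horizon-free bound for a fixed size because it visits finitely many policies. GNPG comes within a logarithm of this using Euclidean gradient steps of constant length.

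**Remark 3.** Our bound on $C$ is doubly exponential in $S$, so Theorem 2 is not a polynomial-time guarantee. For unnormalized PG, Li et al. (2021) rule out a guarantee polynomial in $S$ and $H$.

### 5.2 The Exact Rate

When the optimal policy is unique, the large constant affects only the prefactor. Suppose that each state has a unique optimal action $a^*(s)$, and define

$$
\Delta=\min\Big\{1,\ \min_{s,\ a\ne a^*(s)}\big(V^*(s)-Q^*(s,a)\big)\Big\},\qquad
\Gamma=\frac{2H}{\mu_{\min}\Delta},\qquad
\rho=\frac{\eta}{\sqrt{S(1-1/K)}}.
$$

Near the optimum, one step of GNPG is governed by an inequality in which the MDP does not appear.

**Lemma 5 (Contraction).** Let $\mathsf M$ be block diagonal with $S$ blocks $I+\mathbf 1\mathbf 1^\top$ of order $K-1$. Let $w$ have positive entries and satisfy $w^\top\mathsf Mw=\eta^2$. Set $w'_i=w_i\,e^{-(\mathsf Mw)_i}$. If $\rho\le1$, then $w'^\top\mathsf Mw'\le e^{-2\rho}\eta^2$.

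**Theorem 3.** Suppose that the optimal actions are unique and $0<\eta\le\sqrt{S(1-1/K)}$. With $C$ from Theorem 2, GNPG satisfies, for all $t\ge0$,

$$
\frac\Delta2\,e^{-\rho t}\ \le\ \delta_t\ \le\ \Gamma^{7C+9}\,e^{-\rho t}.
$$

The lower bound holds for every sequence with $\theta_0=0$ and $\|\theta_{t+1}-\theta_t\|_2\le\eta$.

GNPG therefore reaches accuracy $\epsilon$ after $\rho^{-1}\log(1/\epsilon)+O_{S,K,\eta}(\log\Gamma)$ iterations. A method that knows the MDP, but has the same step length, cannot improve the leading term. At $\eta=\sqrt{S(1-1/K)}$, the error is $\Theta(e^{-t})$ on every MDP with a unique optimal policy.

**Remark 4.** With the learning rate of Mei et al. (2021a), the true exponent is of order $(1-\gamma)/(SC_\infty)$. It does not contain $c$, and its dependence on $\gamma$ and $C_\infty$ comes entirely from that learning rate.

**Remark 5.** The ratio $\rho/\eta$ is a Euclidean margin, as in the analysis of normalized descent on exponential losses (Nacson et al., 2019; Ji and Telgarsky, 2021). Lemma 5 uses the block structure to allow steps of length of order $\sqrt S$. This exceeds the reciprocal of the NS constant by a factor of order $S$.

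## 6. Log-linear Policies

Now let $\theta=\Phi w$, that is, $\theta(s,a)=\phi(s,a)^\top w$ with $w\in\mathbb R^d$. Write $F(w)=J(\Phi w)$.

In general $F$ has no finite NS constant. For a bandit with features $(-1,0,1)$ and rewards $(0,1,0)$, we have $F(w)=1/(1+2\cosh w)$, so $F'(0)=0\ne F''(0)$. Realizability of the action values restores the property.

Let $X$ have rows $\phi(s,a)-\phi(s,b)$, for all $s$ and $a<b$. We may assume that $X$ has rank $d$, since its kernel does not affect the policy. Define

$$
R_\Phi=\max_{\|v\|_2=1}\|\Phi v\|_{\rm sp},\qquad
\chi_\Phi=\max_{I}\ \max_{\|y\|_2=1}\|X_I^{-\top}y\|_1,
$$

where $X_I$ ranges over the invertible $d\times d$ submatrices of $X$.

**Theorem 4 (NS).** Suppose that at $w$ we have $Q^{\pi_{\Phi w}}(s,a)=\phi(s,a)^\top q+b(s)$ for some vector $q$ and function $b$. Then

$$
\|\nabla^2F(w)\|_2\le\chi_\Phi R_\Phi^2\,\|\nabla F(w)\|_2.
$$

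The hypothesis holds at every $w$ in linear MDPs. The constant depends only on the features. It is a variant of the weighted least squares condition number of Dikin (1974). Theorem 4 does not assert global convergence, which for log-linear policies involves further conditions on the features (Mei et al., 2023; Lin et al., 2025).

## 7. Conclusions and Future Work

The NS constant of a softmax value function is bounded in terms of the number of states alone. When the optimal policy is unique and $\rho\le1$, the exponent of GNPG is fixed by its step length and the size of the MDP. The horizon, the initial distribution and the action gap then cost only an additive logarithmic number of iterations.

We have not determined the true growth of $C(S,K,\eta)$, nor the exact exponent when $\rho>1$ or when optimal actions are tied. It would also be useful to carry Theorem 1 into analyses of stochastic PG.

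# Appendix

Appendices A, B and C contain the proofs for Sections 4, 5 and 6, respectively.

## A. Proofs for Section 4

### A.1 Proof of Lemma 1

Write $D=D^{\pi_\theta}$.

**First part: one state.** Let $h$ be the probability of ever visiting $s$. Let $k(a)\ge1-\gamma$ be the probability of never returning to $s$ after taking action $a$ there. Neither depends on $\theta_s$, and

$$
D(s)=\frac{h}{\sum_a\pi_\theta(a|s)k(a)}.
$$

Put $\nu_s=\operatorname{softmax}(\theta_s+\log k)$. For $u$ supported on $s$,

$$
\partial_u\log D(s)=\pi_\theta(\cdot|s)^\top u_s-\nu_s^\top u_s.
$$

This is a difference of two averages of $u_s$, so we can take $\lambda(s,s)=1$.

**Second part: two states.** Call the states $1$ and $2$, and observe the trajectory only when it is in $\{1,2\}$. Define:

- $m_i$, the probability that the first observed state is $i$;
- $\alpha_i(a)$, the probability that the next observed state after $(i,a)$ is the other state;
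- $k_i(a)\ge1-\gamma$, the probability that no state is observed after $(i,a)$.

None of these depends on the logits at states $1$ and $2$. Let bars denote averages under $\pi_\theta(\cdot|i)$.

Starting from $i$, the other state is eventually reached with probability $p_i=\bar\alpha_i/(\bar\alpha_i+\bar k_i)<1$. The probabilities of ever visiting the two states are

$$
h_1=m_1+p_2m_2>0,\qquad h_2=m_2+p_1m_1>0.
$$

The probability of never returning to $1$ is $\bar k_1+\bar\alpha_1(1-p_2)=(\bar\alpha_1+\bar k_1)(1-p_1p_2)$. Hence

$$
D(1)=\frac{m_1+p_2m_2}{(\bar\alpha_1+\bar k_1)(1-p_1p_2)},
\qquad
\frac{\partial\log D(1)}{\partial p_2}=\frac{h_2}{h_1(1-p_1p_2)}.
$$

The logits at state $2$ enter only through $p_2$. Either $p_2$ is identically zero, or

$$
\log\frac{p_2}{1-p_2}=\log\sum_ae^{\theta(2,a)}\alpha_2(a)-\log\sum_ae^{\theta(2,a)}k_2(a).
$$

The derivative of the right side along $u_2$ is again a difference of two averages. So $|\partial_up_2|\le p_2(1-p_2)\operatorname{sp}(u_2)$. The same argument applies with the states exchanged, and we can take

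$$
\lambda(1,2)=\frac{\xi(1-p_2)}{1-p_1p_2},\qquad
\lambda(2,1)=\frac{\zeta(1-p_1)}{1-p_1p_2},\qquad
\xi=\frac{p_2h_2}{h_1},\quad\zeta=\frac{p_1h_1}{h_2}.
$$

The formulas for $h_1$ and $h_2$ give $\xi,\zeta\in[0,1]$. Also $\xi\zeta=p_1p_2$. Therefore $\xi+\zeta\le1+p_1p_2$, and $\xi p_2+\zeta p_1\ge2p_1p_2$ by the AM–GM inequality. Subtracting,

$$
\xi(1-p_2)+\zeta(1-p_1)\le1-p_1p_2.
$$

This proves $\lambda(1,2)+\lambda(2,1)\le1$.

Summing over blocks gives $|\partial_u\log D(s)|\le\|u\|_{\rm sp}$ for every $u$. Integrating along a segment gives the last assertion. ∎

### A.2 Proof of Theorem 1

**First part: the blocks of the Hessian.** Use $h$, $k$ and $\nu_s$ from the first part of A.1. Let $R(a)$ be the expected reward collected from $(s,a)$ until the next visit to $s$ or termination. As a function of $\theta_s$ alone,

$$
J=\text{const}+h\,\frac{\sum_a\pi_\theta(a|s)R(a)}{\sum_a\pi_\theta(a|s)k(a)}
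=\text{const}+\sum_a\nu_s(a)\frac{hR(a)}{k(a)}.
$$

This is a softmax bandit with shifted logits, in line with the one-state analysis of Dadashi et al. (2019). Differentiating twice gives

$$
u_s^\top\nabla^2_{ss}J\,v_s=\sum_ag(s,a)\,\tilde u_a\tilde v_a,
\qquad \tilde u=u_s-(\nu_s^\top u_s)\mathbf 1,\quad \tilde v=v_s-(\nu_s^\top v_s)\mathbf 1.
\tag{4}
$$

For $s\ne s'$, apply (3) to $\pi_\theta$ and $\pi_{\theta'}$, where $\theta'=\theta+xu_s+yv_{s'}$. Only the terms $s$ and $s'$ survive. The inner sum at $s$ depends only on $x$. It vanishes at $x=0$ and has derivative $g_s^\top u_s/D(s)$ there. The analogous statement holds at $s'$. The mixed derivative at the origin is therefore

$$
u_s^\top\nabla^2_{ss'}J\,v_{s'}=(g_s^\top u_s)\,\partial_{v_{s'}}\log D(s)+(g_{s'}^\top v_{s'})\,\partial_{u_s}\log D(s').
\tag{5}
$$

**Second part: inequality (a).** By Lemma 1, the absolute value of (5) is at most $\|g\|_*\operatorname{sp}(u_s)\operatorname{sp}(v_{s'})$.

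In (4), let the entries of $\tilde u$ range over $[-a_1,a_2]$ and those of $\tilde v$ over $[-b_1,b_2]$. All four numbers are nonnegative. The entrywise product has span at most

$$
\max\{a_1b_1,a_2b_2\}+\max\{a_1b_2,a_2b_1\}\le(a_1+a_2)(b_1+b_2).
$$

So the diagonal blocks obey the same bound. Summing over all blocks proves (a).

**Third part: inequality (b).** Let $\|u\|_2=1$, $x_s=\|u_s\|_2$ and $G_s=\|g_s\|_2$. Order the states so that $G_1\le\dots\le G_S$.

Since $g_s$ sums to zero, (4) with $v=u$ equals $\sum_ag(s,a)u(s,a)\big(u(s,a)-2\nu_s^\top u_s\big)$. The last factor has absolute value at most $\max_b|u(s,a)-2u(s,b)|\le\sqrt5\,x_s$. So (4) is at most $\sqrt5\,G_sx_s^2$ in absolute value.

By Lemma 1, (5) with $v=u$ is at most $\sqrt2\,x_sx_{s'}\max\{G_s,G_{s'}\}$ in absolute value. With $U_s=x_1+\dots+x_s$ and $U_0=0$, we obtain

$$
|u^\top\nabla^2J\,u|\le\sqrt2\sum_sG_s(U_s^2-U_{s-1}^2)+(\sqrt5-\sqrt2)\|g\|_2.
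\tag{6}
$$

Let $U$ be the piecewise linear interpolation of $(U_s)$ on $[0,S]$. Then $\int U'^2=1$, and by Cauchy–Schwarz,

$$
\sum_s(U_s^2-U_{s-1}^2)^2\le4\int_0^SU^2U'^2.
$$

The last integral is controlled by an Opial-type inequality (see Boyd, 1969), which we prove directly. Let $b=U(S)$. Then

$$
\int_0^S(b^2-U^2)U'^2\ge\frac1S\Big(\int_0^S\sqrt{b^2-U^2}\;U'\Big)^2=\frac{\pi^2b^4}{16S}.
$$

Hence $\int U^2U'^2\le b^2-\pi^2b^4/(16S)\le4S/\pi^2$. By Cauchy–Schwarz, the first term of (6) is at most $c_\star\sqrt S\,\|g\|_2$. Since $\sqrt5-\sqrt2<1$, this proves (b).

**Fourth part: sharpness.** It suffices to take $K=2$. Further actions can be given logits tending to $-\infty$, because the gradient and Hessian extend continuously to all policies.

For (a), the example (2) has $\|g\|_*=J'(x)$, and $J''(x)/J'(x)\to1$ as $x\to-\infty$.

For (b), take states $1,\dots,n$ with $n=S-1$, together with an absorbing sink. Start at state $1$. Action $1$ moves to the next state, or from $n$ to the sink. Action $2$ moves to the sink. Let $\pi_\theta(1|s)=p<1/2$ for $s\le n$.

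Given any $G_1,\dots,G_n\ge0$, choose the rewards $r(n,1),\dots,r(1,1)$ in this order so that $g_s=G_s(1,-1)/\sqrt2$. Set all other rewards to zero. An increasing affine map puts the rewards in $[0,1]$ without changing the ratio of Hessian to gradient.

Take $u_s=x_s(1,-1)/\sqrt2$ with $x_s\ge0$, and $u=0$ at the sink. There are no returns, so $\nu_s=\pi_\theta(\cdot|s)$ and $D(s)=\gamma^{s-1}\prod_{j<s}\pi_\theta(1|j)$. Then (4) equals $\sqrt2(1-2p)G_sx_s^2$, and (5) equals $\sqrt2(1-p)G_sx_sx_{s'}$ for $s'<s$. Choosing $G_s=U_s^2-U_{s-1}^2$ gives

$$
\frac{\|\nabla^2J\|_2}{\|g\|_2}\ge\sqrt2(1-2p)\,\frac{\big(\sum_s(U_s^2-U_{s-1}^2)^2\big)^{1/2}}{\sum_sx_s^2}.
$$

Fix $b\in(0,1)$. Let $f\in C^1[0,1]$ solve

$$
f'=\frac{c_b}{\sqrt{1-f^2}},\qquad f(0)=0,\qquad c_b=\int_0^b\sqrt{1-y^2}\,dy,
$$

so that $f(1)=b$. Put $U_s=f(s/n)$. As $n\to\infty$, the fraction above is asymptotic to $2\sqrt n\,(\int f^2f'^2)^{1/2}/\int f'^2$. As $b\to1$, we have $\int f'^2\to\pi^2/8$ and $\int f^2f'^2\to\pi^2/16$. Letting $p\to0$ gives the constant $c_\star$. ∎

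### A.3 Proofs of Corollary 1 and Lemma 2

We use the determinantal form of the value function (see Müller and Montúfar, 2022). Apply Cramer's rule to $(I-\gamma P_\pi)V^\pi=r_\pi$. In both determinants, row $s$ is a $\pi(\cdot|s)$-average of rows that belong to single actions. Multilinearity gives

$$
J(\theta)=\sum_\sigma q_\theta(\sigma)V^\sigma(\mu),\qquad
q_\theta(\sigma)\propto\det(I-\gamma P_\sigma)\,\exp\Big(\sum_s\theta(s,\sigma(s))\Big).
\tag{7}
$$

Here $\sigma$ ranges over deterministic policies. The determinants are positive, so $q_\theta$ is a probability vector. It does not depend on the rewards.

**Corollary 1.** Normalize the determinants to have sum one. Along some sequence $\gamma\uparrow1$, they converge, and so do the numbers $(1-\gamma)V^\sigma(\mu)$. By (7), $(1-\gamma)J$ then converges together with its derivatives in $\theta$. Its limit is the long-run average reward. Inequalities (a) and (b) are homogeneous in $J$, so they pass to the limit. ∎

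**Lemma 2.** Let $x^\pi(s,a)=D^\pi(s)\pi(a|s)$. Applying (7) to indicator rewards shows that $x^{\pi_\theta}$ is a convex combination of the vectors $x^\sigma$. These lie in a hyperplane of $\mathbb R^{SK}$. By Carathéodory's theorem, $SK$ of them suffice. Some $\sigma$ then has weight at least $1/(SK)$, so $x^\sigma\le SK\,x^{\pi_\theta}$ entrywise. By (3),

$$
|V^\sigma(\mu)-J(\theta)|=\Big|\sum_sx^\sigma(s,\sigma(s))A^{\pi_\theta}(s,\sigma(s))\Big|
\le SK\sum_s|g(s,\sigma(s))|\le\ell\,\|g\|_2.\qquad∎
$$

## B. Proofs for Section 5

### B.1 Proof of Lemma 3

Let $u=\eta g_t/\|g_t\|_2$. Each entry of $u$ has absolute value at most $\eta$ and has the sign of the corresponding entry of $g_t$. Each block of $g_t$ sums to zero. Therefore

$$
D_t(s)\sum_a\pi_{t+1}(a|s)A_t(s,a)
=\frac{\sum_ag_t(s,a)(e^{u(s,a)}-1)}{\sum_a\pi_t(a|s)e^{u(s,a)}}
\ge e^{-2\eta}\sum_ag_t(s,a)u(s,a)\ge0.
$$

Applying (3) from each starting state gives $V_{t+1}\ge V_t$. By Lemma 1, $D_{t+1}\ge e^{-\sqrt{2S}\eta}D_t$. So (3) also gives

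$$
J_{t+1}-J_t\ge e^{-(2+\sqrt{2S})\eta}\,g_t^\top u=\kappa\|g_t\|_2.\qquad∎
$$

### B.2 Proof of Lemma 4

The error is non-increasing by Lemma 3. So we may fix $T$ such that $\delta_t>\epsilon$ for all $t<T$, and prove the bound for these $t$. Put

$$
\alpha=\frac{\epsilon}{2H},\qquad \beta=\frac{\mu_{\min}\alpha}{2}=\frac1{2B},\qquad
R=\frac{e^\eta\eta\,\ell^2H^3}{\kappa\beta^2}.
$$

Since $H\le B/2$, we have $2R\le e^\Lambda$. By (3), $\max_{s,a}A_t(s,a)\ge2\alpha$ for every $t<T$.

**First part: a change of variables.** As in Agarwal et al. (2021) and Li et al. (2021), we use that the logits at each state keep sum zero. Define

$$
z_t(s,a)=e^{-\theta_t(s,a)},\qquad M_t=\max_{s,a}z_t(s,a),\qquad Z_t(s)=\sum_ae^{\theta_t(s,a)}.
$$

The zero sum gives $M_t\ge1$ and

$$
K\le Z_t(s)\le K\max_az_t(s,a)^{K-1}.
\tag{8}
$$

Let $h_t=\eta/\|g_t\|_2$ and $\omega_t(s)=h_tD_t(s)/Z_t(s)$. The logit $(s,a)$ changes by $\omega_t(s)A_t(s,a)/z_t(s,a)$, which is at most $\eta$ in absolute value. By the mean value theorem,

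$$
z_{t+1}(s,a)-z_t(s,a)=-\vartheta\,\omega_t(s)A_t(s,a)\quad\text{for some }\vartheta\in[e^{-\eta},e^\eta].
\tag{9}
$$

Since $|A_t|\le H$ and $D_t\le H$, it follows that

$$
M_{t+1}\le M_t+e^\eta H^2h_t/K.
\tag{10}
$$

Assign each $t<T$ with $\operatorname{dist}(J_t,\mathcal V)\le\beta$ to the nearest element of $\mathcal V$, breaking ties downward. Since $J_t$ is monotone, the times assigned to one element form an interval, which we call a *plateau*. There are at most $N$ plateaus.

**Second part: times outside the plateaus.** At these times, Lemma 2 gives $\|g_t\|_2>\beta/\ell$. Lemma 3 gives $\sum_t\|g_t\|_2\le H/\kappa$. The sum of $h_t$ over these times is therefore at most $\eta\ell^2H/(\kappa\beta^2)$. By (10), they increase $M_t$ by at most $R$ in total.

**Third part: one plateau.** Let $[t_1,t_2]$ be a plateau and let $M=M_{t_1}$. Choose $(s,a)$ with $A_{t_1}(s,a)\ge2\alpha$.

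On the plateau, $J_t$ rises by at most $2\beta$. All state values are non-decreasing, so $V_t(s)$ rises by at most $2\beta/\mu_{\min}=\alpha$. Also $Q_t(s,a)$ is non-decreasing. Hence $A_t(s,a)\ge\alpha$ throughout the plateau.

Since $z_{t_2+1}(s,a)>0$, equation (9) gives

$$
\sum_{t=t_1}^{t_2}\omega_t(s)\le\frac{e^\eta M}{\alpha}.
$$

Apply (9) to every action $b$ at the same state. Throughout the plateau,

$$
z_t(s,b)\le M':=\frac{2e^{2\eta}HM}{\alpha}.
$$

By (8) and $D_t(s)\ge\mu_{\min}$,

$$
\sum_{t=t_1}^{t_2}h_t\le\frac{KM'^{\,K-1}}{\mu_{\min}}\cdot\frac{e^\eta M}{\alpha}.
$$

Now (10) controls all states. For $t_1\le t\le t_2+1$,

$$
M_t\le M+\frac{H}{2\mu_{\min}}M'^{\,K}\le\Big(\frac{HM'}{\mu_{\min}}\Big)^K=\Big(\frac{e^{2\eta}H^2M}{\beta}\Big)^K\le(RM)^K.
$$

The last step uses $\eta/\kappa\ge e^{2\eta}$.

**Fourth part: all plateaus.** Let $\overline M$ be the running maximum of $M_t$. Up to the start of the first plateau, $\overline M\le1+R\le e^\Lambda$.

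From the start of one plateau to the start of the next, or to time $T$, the running maximum grows to at most

$$
(R\overline M)^K+R\le(e^\Lambda\overline M)^K.
$$

Since $K\ge2$, this multiplies $\log\overline M+2\Lambda$ by at most $K$. Therefore $\log M_t\le3K^N\Lambda$ for all $t\le T$.

By (8), every action has probability at least $1/(KM_t^K)$. Using an action whose advantage is at least $2\alpha$, we get, for $t<T$,

$$
\|g_t\|_2\ge\frac{2\alpha\mu_{\min}}{KM_t^K}=\frac{2}{BKM_t^K}\ge H^2e^{-\Lambda}M_t^{-K}\ge H^2\exp(-4K^{N+1}\Lambda).\qquad∎
$$

### B.3 Proofs of Theorem 2 and Proposition 1

**Theorem 2.** Fix $b>0$ and consider the times with $\|g_t\|_2\in[b,2b)$. By Lemma 2, each corresponding value $J_t$ is within $2\ell b$ of $\mathcal V$. By Lemma 3, any two of these values differ by at least $\kappa b$. So there are at most $N(1+4\ell/\kappa)$ such times.

By Lemma 4 and $\|g_t\|_2\le H^2$, at most $7K^{N+1}\Lambda$ dyadic intervals cover the gradient norms at times with $\delta_t>\epsilon$. The number of those times is therefore at most

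$$
7N(1+4\ell/\kappa)K^{N+1}\Lambda.
$$

They form an initial segment, because $\delta_t$ is non-increasing. Since $B\ge2$, the ratio $\Lambda/\log B$ is bounded in terms of $S$, $K$ and $\eta$. This proves the first claim. For $\eta=S^{-1/2}$ we have $\kappa\ge e^{-4}S^{-1/2}$, which gives the stated size of $C$. ∎

**Proposition 1.** Make every state absorbing, with rewards $(1,0,\dots,0)$. Let $\mu(1)=\mu_{\min}$ and split the remaining mass equally, so that $\mu(2)\ge1/S$.

Write $p_t(s)=\pi_t(1|s)$, which is at least $1/K$. The error at $s$ is $H(1-p_t(s))$. Logit differences are at most $\sqrt2\eta t$, so

$$
1-p_t(s)\ge\tfrac12e^{-\sqrt2\eta t}.
$$

This gives the first term of the maximum.

By symmetry among the suboptimal actions, the norm of the gradient block at $s$ is proportional to $\mu(s)p_t(s)(1-p_t(s))$. Comparing states $1$ and $2$, the step at state $1$ has length at most $\frac12\eta SK\mu_{\min}e^{\sqrt2\eta t}$. Summing over earlier steps, the logit differences at state $1$ at time $t$ are at most $\frac12SK\mu_{\min}e^{\sqrt2\eta t}$. An error of at most $1/4$ requires a difference of at least $\log3>1$. This gives the second term. ∎

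### B.4 Proof of Lemma 5

Let $y=\mathsf Mw$. Then $y(s,a)=w(s,a)+W_s$, where $W_s=\sum_aw(s,a)$, and $\sum_iw_iy_i=\eta^2$.

Within a block, the numbers $w(s,a)/W_s$ have mean $1/(K-1)$. By concavity of $x/(1+x)$,

$$
\sum_i\frac{w_i}{y_i}\le\frac{S(K-1)}{K}=\frac{\eta^2}{\rho^2}.
\tag{11}
$$

The function $x\mapsto xe^{-2\sqrt x}$ has derivative $(1-\sqrt x)e^{-2\sqrt x}$. This derivative is nonnegative and decreasing on $[0,1]$, and negative afterwards. So the function lies below its tangent at $x=\rho^2\le1$. That is,

$$
y_i^2e^{-2y_i}\le e^{-2\rho}\big((1-\rho)y_i^2+\rho^3\big).
\tag{12}
$$

The matrix $\mathsf M$ is symmetric with nonnegative entries, and $2e^{-y_i-y_j}\le e^{-2y_i}+e^{-2y_j}$. Together with (12) and (11), this gives

$$
w'^\top\mathsf Mw'\le\sum_iw_iy_ie^{-2y_i}
\le e^{-2\rho}\Big((1-\rho)\eta^2+\rho^3\sum_i\frac{w_i}{y_i}\Big)\le e^{-2\rho}\eta^2.\qquad∎
$$

### B.5 Proof of Theorem 3

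Let $\mathcal I$ be the set of pairs $(s,a)$ with $a\ne a^*(s)$. Since $Q_t\le Q^*$,

$$
1-\pi_t(a^*(s)|s)\le\delta_t/\Delta\qquad\text{for all }s.
\tag{13}
$$

**First part: the lower bound.** The average over $\mathcal I$ of $\theta(s,a^*(s))-\theta(s,a)$ is a linear functional of $\theta$. Its norm is $\sqrt{K/(S(K-1))}=\rho/\eta$. If $\|\theta_t\|_2\le\eta t$, then one of these differences is at most $\rho t$. At that state,

$$
1-\pi_t(a^*(s)|s)\ge\frac1{1+e^{\rho t}}\ge\tfrac12e^{-\rho t}.
$$

Now apply (13).

**Second part: reduction to Lemma 5.** For $(s,a)\in\mathcal I$, write

$$
v_t(s,a):=-g_t(s,a)=c_t(s,a)\,e^{\theta_t(s,a)-\theta_t(s,a^*(s))},
$$

where

$$
c_t(s,a)=D_t(s)\cdot\pi_t(a^*(s)|s)\cdot\big(-A_t(s,a)\big).
$$

We compare these three factors with $D^{\pi^*}(s)$, $1$ and $V^*(s)-Q^*(s,a)$, whose product we call $c_\infty(s,a)$.

- Apply (3) with the indicator of $s$ as the reward, and use (13). This gives $|D_t(s)-D^{\pi^*}(s)|\le H^2\delta_t/\Delta$.
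- The second factor is controlled by (13).
- For the third, $|A_t-A^{\pi^*}|\le\delta_t$, because $Q^*-Q_t$ and $V^*-V_t$ both lie in $[0,\delta_t]$.

Each factor therefore has relative error at most

$$
\xi_t=\frac{H^2\delta_t}{\mu_{\min}\Delta}\le\frac{\Gamma^2\delta_t}{4}.
$$

Let $t_0=\lceil3C\log\Gamma\rceil$. For $t\ge t_0$, Theorem 2 gives $\delta_t\le\Gamma e^{-t/C}$, so $\xi_t\le\frac14e^{-(t-t_0)/C}$. Thus $v_t$ has positive entries, and $|\log(c_t/c_\infty)|\le4\xi_t$ entrywise. Consequently

$$
\sum_{t\ge t_0}\max_{i\in\mathcal I}\Big|\log\frac{c_{t+1}(i)}{c_t(i)}\Big|\le2\sum_{j\ge0}e^{-j/C}\le2C+2.
\tag{14}
$$

**Third part: the upper bound.** Each block of $g_t$ sums to zero, so $\|g_t\|_2^2=v_t^\top\mathsf Mv_t$. Fix $t\ge t_0$ and let $w=\eta v_t/\|g_t\|_2$. Then $w^\top\mathsf Mw=\eta^2$.

The GNPG step lowers $\theta(s,a)-\theta(s,a^*(s))$ by exactly $(\mathsf Mw)(s,a)$. Since $\mathsf M$ has nonnegative entries, Lemma 5 gives

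$$
\|g_{t+1}\|_2\le e^{-\rho}\,\max_{i\in\mathcal I}\frac{c_{t+1}(i)}{c_t(i)}\,\|g_t\|_2.
$$

By (14), $\|g_t\|_2\le H^2e^{2C+2}e^{-\rho(t-t_0)}$ for $t\ge t_0$.

For these $t$ we have $\pi_t(a^*(s)|s)\ge3/4$, so (3) gives

$$
\delta_t\le H\max_sA_t(s,a^*(s))\le\frac{4H}{3\mu_{\min}}\|g_t\|_2\le\Gamma^3e^{2C+2}e^{t_0}e^{-\rho t}.
$$

The final bound also holds for $t<t_0$, because $\delta_t\le H$ and $\rho\le1$. Finally, $e^{t_0}\le e\,\Gamma^{3C}$ and $e\le\Gamma^2$, so the prefactor is at most $\Gamma^{7C+9}$. ∎

## C. Proof for Section 6

We use the following consequence of the Cauchy–Binet formula (Dikin, 1974; Ben-Tal and Teboulle, 1990). Let $X$ have full column rank $d$, and let $\Omega$ be a positive diagonal matrix. Then $(X^\top\Omega X)^{-1}X^\top\Omega$ is a convex combination of the matrices $X_I^{-1}E_I$. Here $E_I$ selects a set $I$ of $d$ rows, and $X_I=E_IX$ ranges over the invertible submatrices.

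**Proof of Theorem 4.** The hypothesis does not involve $\mu$, and both sides of the conclusion are continuous in $\mu$. So we may assume $\mu_{\min}>0$.

Let $\theta=\Phi w$. Let $\Omega$ be diagonal with entries $D^{\pi_\theta}(s)\pi_\theta(a|s)\pi_\theta(a'|s)$, indexed by $s$ and $a<a'$. Put $f=\Omega Xq$. By realizability, the tabular gradient has blocks

$$
g_s=\sum_{a<a'}f(s,a,a')\,(\mathbf e_a-\mathbf e_{a'}).
$$

It follows that $\|g\|_*\le\|f\|_1$ and $\nabla F(w)=X^\top f=X^\top\Omega Xq$. Hence

$$
f=\Omega X(X^\top\Omega X)^{-1}\nabla F(w).
$$

Transposing the convex combination above gives $\|f\|_1\le\chi_\Phi\|\nabla F(w)\|_2$. For a unit vector $v$, Theorem 1(a) now yields

$$
|v^\top\nabla^2F(w)\,v|\le\|g\|_*\,\|\Phi v\|_{\rm sp}^2\le\chi_\Phi R_\Phi^2\,\|\nabla F(w)\|_2.\qquad∎
$$
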